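# Large Deviations Performance of Multi-Step Predictors for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sabbag and Merhav showed that, in one-step prediction of a Markov source, finite memory beyond the Markov order does not improve the exponent of the probability of excess loss. We show that this fails for prediction two steps ahead, and we determine by how much it can fail. For every finite, irreducible, aperiodic Markov source, every prediction lag, and every loss level below a critical value, the exponent lost by time-varying predictors with memory size $k$ is eventually zero, or $e^{-\Theta(k)}$, or $\Theta(1/k)$. No other rate is possible. At lag two, the second case occurs for a binary source with Hamming loss, and the third for a ternary source with binary predictions and squared loss. At lag two and any fixed memory size, it is also undecidable whether time variation improves the exponent.

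## 1 Introduction

Suppose that each symbol of a first-order Markov source must be predicted $\ell$ steps in advance, from the $k$ most recent observations, by a rule that may change with time. Under expected loss the lag $\ell$ causes no difficulty: a fixed function of the latest observation is optimal.

Under the large deviations (LD) criterion, one maximizes the decay rate of the probability that the cumulative loss exceeds a given level. For $\ell=1$, Sabbag and Merhav [1], building on [2], proved that memory size one is as good as any finite memory size. They gave a design procedure and asked whether it amounts to repeating a single prediction function. Their proof minimizes the moment-generating function (MGF) of the loss one symbol at a time. This works because each prediction is scored before the next is made.

Here we study how far these results extend when predictions overlap in time. Theorem 1 shows that the exponent lost through finite memory obeys one of only three laws, and its proof gives a criterion for each. Theorem 2 shows that, already at lag two, no finite memory need be optimal, and that a given memory size may achieve an arbitrarily small fraction of the limiting exponent. Theorem 3 shows that the lag-two version of the question about repeating a single function is undecidable.

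Several ingredients are known. We use the risk-sensitive optimality equation [3], the device of adding pending actions to the state [4], and the duality between LD and risk-sensitive control (e.g., [5]). Risk-sensitive filters are known to feed back their earlier estimates [6], but this does not say what a finite window loses. Our exponential upper bound is related to the synchronization theorem of Travers and Crutchfield [7] for a given finite-state machine with statistically distinct states. Here the machine must be chosen, its states need not be distinct, and the relevant law of the data depends on the predictor. Window lengths for hidden Markov sources under expected loss are studied in [8]. Theorem 3 uses a reduction from probabilistic automata, an approach applied to the joint spectral radius in [9]. We know of no earlier lower bound on the exponent lost by finite memory in multi-step prediction of a fully observed Markov source.

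## 2 Notations and Conventions

The source $\{X_t\}_{t\in\mathbb Z}$ is a stationary, irreducible, aperiodic Markov chain on a finite alphabet $\mathcal X$, with transition probabilities $\Pi(y|x)$. We write $X_s^t=(X_s,\dots,X_t)$ and $X^t=X_{-\infty}^t$. A string is *admissible* if it has positive probability. The prediction alphabet $\hat{\mathcal X}$ is finite, and the loss is $\rho:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$.

Fix a lag $\ell\ge1$. A *predictor* specifies each $\hat X_t$ as a function of $X^{t-\ell}$. It has *memory size $k$* if
$$\hat X_t=F_t\big(X_{t-\ell-k+1}^{t-\ell}\big),\qquad t\in\mathbb Z,$$
and it is *time-invariant* if, in addition, $F_t$ does not depend on $t$. The cumulative loss is $L_n=\sum_{t=1}^n\rho(X_t,\hat X_t)$.

The letters $c,C$ denote positive constants that do not depend on $k$, $n$ or the predictor. A term $O(1)$ is bounded in $n$, uniformly over the predictors under discussion.

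## 3 Prediction Exponent of Finite-Memory Multi-Step Predictors

For a nonempty family $\mathcal P$ of predictors and $\xi\ge0$, let
$$\mathcal J(\mathcal P,d)=\limsup_{n\to\infty}\Big[-\frac1n\ln\inf_{\mathcal P}\Pr\{L_n\ge nd\}\Big],\qquad
\Lambda(\mathcal P,\xi)=\liminf_{n\to\infty}\frac1n\ln\inf_{\mathcal P}Ee^{\xi L_n}.$$
For the family of all predictors with memory size $k$, we write these as $\mathcal J^k(d)$ and $\Lambda_k(\xi)$. For the family of all predictors, we write $\lambda(\xi)$ in place of $\Lambda(\mathcal P,\xi)$. Put
$$\mathcal J^*(d)=\sup_{\xi\ge0}[\xi d-\lambda(\xi)],\qquad d^+=\sup_{\xi>0}\frac{\lambda(\xi)}{\xi}.$$

**Theorem 1.** *For all $d$ and $k$,*
$$\mathcal J^k(d)\ge\mathcal J^*\Big(d-\frac{(\ell-1)d_{\max}}k\Big).\tag{3.1}$$
*If $d<d^+$, then $\mathcal J^*(d)$ is finite, and the gap $G_k=\mathcal J^*(d)-\mathcal J^k(d)$ satisfies exactly one of the following:*

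*(i) $G_k=0$ for all large $k$;*

*(ii) $e^{-Ck}\le G_k\le Ce^{-ck}$ for all $k$;*

*(iii) $c/k\le G_k\le C/k$ for all $k$.*

If $d>d^+$, then (3.1) gives $\mathcal J^k(d)=\infty$ for large $k$. Thus only the level $d=d^+$ is left unclassified. For $\ell=1$ and $d\ne d^+$, we recover $\mathcal J^k(d)=\mathcal J^1(d)$ as in [1].

We first prove the theorem, then give examples of (ii) and (iii), and finally turn to design.

### 3.1 Proof of Theorem 1

We express the MGF through penalties paid for departing from an optimal recursion. We then count the departures that finite memory forces.

**The optimal recursion.** The *state* and *action* at time $t$ are
$$S_t=(X_t,\hat X_{t+1},\dots,\hat X_{t+\ell-1})\in\mathcal S=\mathcal X\times\hat{\mathcal X}^{\ell-1},\qquad B_t=\hat X_{t+\ell}.$$
A state $s=(x,a)$, an action $b$ and the next letter $y$ determine the next loss $r(s,b,y)$ and the next state $\tau(s,b,y)$. With memory size $k$, the pair $(S_t,B_t)$ is a function of $t$ and the last $K=k+\ell-1$ letters.

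**Lemma 1.** *For each $\xi\ge0$ there is $V:\mathcal S\to(0,\infty)$ such that*
$$e^{\lambda(\xi)}V(s)=\min_bQ(s,b),\qquad Q(s,b)=\sum_y\Pi(y|x)e^{\xi r(s,b,y)}V(\tau(s,b,y)),\tag{3.2}$$
*and $Q(s,b)\le e^{\xi d_{\max}}Q(s,b')$ for all $s,b,b'$. No other eigenvalue admits a positive solution.*

*Proof.* Consider the cone of $V\ge0$ with $V(x,a)\le e^{\xi d_{\max}d_H(a,a')}V(x,a')$, where $d_H$ is Hamming distance. The map $V\mapsto\min_bQ$ preserves this cone and sends no nonzero element to zero. Brouwer's theorem, applied to the normalized map, gives an eigenvector with some eigenvalue $e^\lambda>0$. It is positive because the source is irreducible. The cone condition gives the bound on $Q$.

For any positive solution, define the *slack* and the *tilted kernel*
$$\Delta(s,b)=\ln\frac{Q(s,b)}{e^\lambda V(s)}\ge0,\qquad q(y|s,b)=\frac{\Pi(y|x)e^{\xi r(s,b,y)}V(\tau(s,b,y))}{Q(s,b)}.$$
Given a predictor, let $\tilde P$ keep the law of $X^0$ and draw $X_{t+1}$ from $q(\cdot|S_t,B_t)$ for $t\ge0$. Telescoping gives
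$$Ee^{\xi L_n}=e^{n\lambda}\,\tilde E\Big[\frac{V(S_0)}{V(S_n)}\exp\sum_{t=0}^{n-1}\Delta(S_t,B_t)\Big].\tag{3.3}$$
Call $(s,b)$ *tight* if its slack is zero. A predictor that stores its state can always choose a tight action, so (3.3) gives $\lambda=\lambda(\xi)$. ∎

By its definition, $\lambda$ is continuous, $\lambda(0)=0$, and $\lambda(\xi)/\xi$ is nondecreasing.

We will use *block predictors*. At time $jm$, such a predictor forms a guess $\sigma_j\in\mathcal S$ with source letter $X_{jm}$. For the next $m$ actions, it simulates a prescribed rule from $\sigma_j$ on the true letters. After $\ell-1$ steps within a block, the true and simulated states agree.

Take $m=k$, a tight rule, and a guess depending only on $X_{jk}$. This predictor has memory size $k$, and its slack per block is at most $(\ell-1)\xi d_{\max}$. Equation (3.3) and the Chernoff bound prove (3.1).

From now on let $d<d^+$, and fix $\bar\xi>0$ with $\lambda(\bar\xi)>\bar\xi d$.

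**Lemma 2.** *For every nonempty family $\mathcal P$ of predictors with memory size $k$,*
$$\mathcal J(\mathcal P,d)=\max_{\xi\ge0}[\xi d-\Lambda(\mathcal P,\xi)],$$
*and the maximum is attained in $[0,\bar\xi]$.*

*Proof.* The Chernoff bound gives "$\ge$". For the converse, fix a predictor and let $\phi(\xi)=\ln Ee^{\xi L_n}$.

Under the law tilted by $e^{\xi L_n}$, the windows $X_{t-K}^t$, $0\le t\le n$, form an inhomogeneous Markov chain. Choose $u$ so that all $u$-step transition probabilities between admissible windows are at least some $p>0$ before tilting. After tilting they are proportional to $g_t(w,w')h_t(w')$. Here $g_t\in[p,e^{\xi ud_{\max}}]$, and $h_t$ is the conditional MGF of the remaining loss. Thus every row dominates $pe^{-\xi ud_{\max}}$ times one probability vector. By this Doeblin condition, covariances of the losses decay geometrically. Hence $\phi''(\xi)=O(n)$, uniformly over $\mathcal P$ and $\xi\le\bar\xi$.

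For large $n$, convexity and (3.3) give $\phi'(\bar\xi)\ge\phi(\bar\xi)/\bar\xi>nd+n^{2/3}$. If $\phi'(0)\ge nd+n^{2/3}$, set $\xi_n=0$. Otherwise choose $\xi_n\le\bar\xi$ with $\phi'(\xi_n)=nd+n^{2/3}$. In both cases, Chebyshev's inequality under the tilted law yields
$$\Pr\{L_n\ge nd\}\ge\tfrac12\exp\{\phi(\xi_n)-\xi_n(nd+2n^{2/3})\}.$$
Take a best predictor for each $n$. Pass to a subsequence along which the limsup is attained and $\xi_n\to\xi$. Since $\phi/n$ is $d_{\max}$-Lipschitz, $\mathcal J(\mathcal P,d)\le\xi d-\Lambda(\mathcal P,\xi)$. ∎

The maximizers of $\xi d-\lambda(\xi)$ form a nonempty compact set $\Xi\subset[0,\bar\xi)$. Lemma 2 and (3.1) therefore give $0\le G_k\le C/k$. If $\mathcal J^*(d)=0$, case (i) holds. Assume henceforth that $\mathcal J^*(d)>0$, so that $0\notin\Xi$.

**Faults.** Fix $\xi^*\in\Xi$ and any positive solution of (3.2) at $\xi^*$. Let $\gamma$ be the least positive value of $q$. A set of state–action pairs defines a graph, with an edge $s\to\tau(s,b,y)$ for each pair $(s,b)$ in the set and each $y$ with $\Pi(y|x)>0$.

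Start from the tight pairs, and repeatedly delete a pair that has an edge lying on no cycle. Call what remains the *core*. The states having a core action split into closed, strongly connected *components*; these are the end components of [10]. A *fault* occurs at time $t$ if $(S_t,B_t)$ is outside the core. Let $N_n$ count the faults at times $0,\dots,n-1$, and let
$$f_k(\xi^*)=\liminf_{n\to\infty}\frac1n\inf\tilde EN_n,$$
where the infimum is over predictors with memory size $k$.

**Lemma 3.** *In a neighborhood of $\xi^*$ that does not depend on $k$,*
$$\xi d-\Lambda_k(\xi)\le\mathcal J^*(d)-cf_k(\xi^*).$$

*Proof.* We show that every predictor satisfies
$$\tilde E\sum_{t=0}^{n-1}\Delta(S_t,B_t)\ge c\,\tilde EN_n-C,\qquad|\tilde EL_n-nd|\le C(\tilde EN_n+1).\tag{3.4}$$

For a set $\mathcal A$ of pairs, let $\nu(\mathcal A)$ be one plus the expected number of steps that use a pair outside $\mathcal A$. Suppose $(s,b)$ is deleted from $\mathcal A$ because of an edge $s\to s'$. The set of states reachable from $s'$ excludes $s$. Each use of $(s,b)$ enters this set with probability at least $\gamma$, and each exit uses a pair outside $\mathcal A$. Hence the deletion multiplies $\nu$ by at most $1+1/\gamma$. There are finitely many deletions, and each non-tight pair has positive slack. The first inequality follows.

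For the second, fix a component and a randomized rule $u(b|s)$ that is positive exactly on its core actions. Let $e^{\lambda_u(\xi)}$ be the Perron root of the irreducible matrix
$$M_\xi(s,s')=\sum_{b,y:\ \tau(s,b,y)=s'}u(b|s)\Pi(y|x)e^{\xi r(s,b,y)}.$$
Applying $M_\xi$ to a solution of (3.2) at $\xi$ shows that
$$\lambda_u(\xi)\ge\lambda(\xi)\ge\xi d-\mathcal J^*(d),$$
with equalities at $\xi^*>0$. Hence $\lambda_u'(\xi^*)=d$. This derivative is the stationary mean loss of the chain driven by $u$ and $q$.

For uniform $u$, the Poisson equation therefore gives a function $h$ on the component such that
$$e(s,b)=\sum_yq(y|s,b)\big[r(s,b,y)-d+h(\tau(s,b,y))\big]-h(s)$$
has $u$-average zero at every state. Change $u$ at a single state $s$ to any $u'$ with the same support. The stationary mean loss is still $d$, so the stationary mean of $e$ is still zero. Thus $\sum_bu'(b|s)e(s,b)=0$ for all such $u'$, and $e$ vanishes on the core pairs of the component.

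Do this for every component, and put $h=0$ elsewhere. Then $\tilde EL_n-nd$ differs by a bounded amount from $\tilde E\sum_te(S_t,B_t)$, to which only faults contribute. This proves (3.4).

Finally, change measure at $\xi^*$ as in (3.3) and apply Jensen's inequality:
$$\ln Ee^{\xi L_n}\ge n[\xi d-\mathcal J^*(d)]+\tilde E\sum_t\Delta(S_t,B_t)+(\xi-\xi^*)(\tilde EL_n-nd)-C.$$
By (3.4), the lemma holds when $|\xi-\xi^*|$ is small enough. ∎

**Lemma 4.** *Either some finite-memory predictor never makes a fault, or $f_k(\xi^*)\ge e^{-Ck}$ for all $k$.*

*Proof.* Suppose a predictor $F$ with memory size $k$ makes no fault, on any admissible sequence, during $2^{|\mathcal S|}K$ consecutive instants starting at $t_0$. Among the times $t_0+iK$, $0\le i\le2^{|\mathcal S|}$, there are two, $t_1<t_2$, with the same set $R$ of possible states. For each $s\in R$, fix an admissible past that produces $s$ at time $t_1$.

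Use blocks of length $t_2-t_1$. A block that starts in $s\in R$ simulates $F$ from time $t_1$, on the fixed past followed by the true new letters. It makes no fault. It ends in a state of $R$ that is a fixed function of the last $K$ true letters. Using this function as the guess gives a finite-memory block predictor with no faults.

If no such $F$ exists, then for every predictor with memory size $k$, every interval of $2^{|\mathcal S|}K$ instants contains a time at which some admissible string of $K$ letters causes a fault. Choose $u$ so that $\Pi^u$ is positive. After time $K+u$, that string has $\tilde P$-probability at least $\gamma^{K+u}$. Hence $f_k(\xi^*)\ge\gamma^{K+u}/(2^{|\mathcal S|}K)$. ∎

**Twins.** A *core path* is a sequence of transitions that uses only core actions. Consider two distinct states with the same source letter, in the same cyclic class of a component. Call them *twins* if any two core paths that start from them and read the same admissible string

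- never occupy the same state at the same time, and
- use the same kernel $q(\cdot|s,b)$ at every step.

Twins remain twins after any core actions followed by a common letter.

**Lemma 5.** *If every component contains twins, then $f_k(\xi^*)\ge c/k$.*

*Proof.* Every state in a component has a twin: steer one member of a twin pair to it, and let the other read the same string. Choose $T$ so that, in every component, each state has a core path of length exactly $T$ to each state in the cyclic class $T$ steps ahead.

Fix a predictor with memory size $k$ and a past $X^t$. We claim that a fault occurs in $[t,t+T+K)$ with conditional probability at least $\gamma^T$. This gives $f_k(\xi^*)\ge\gamma^T/(T+K)$.

The claim is clear if some admissible continuation produces a fault in $[t,t+T)$. Otherwise $S_t$ lies in a component and has a twin $s'$. Let $w$ be an admissible continuation of length $T$, and let $v$ be the state the predictor reaches on $w$. There is a core path of length $T$ from $s'$ to $v$; let $w'$ be the string it reads. On $w'$, the predictor reaches a twin of $v$.

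We now have two histories, each with conditional probability at least $\gamma^T$, that end in twin states. Couple their continuations so that they read the same letters until one of them makes a fault. This is possible because their kernels agree until then. After $K$ common letters their states would coincide, which is impossible for twins. So at least one makes a fault within $K$ steps. Their conditional fault probabilities thus sum to at least one, which proves the claim. ∎

**Lemma 6.** *If some component contains no twins, then $G_k\le Ce^{-ck}$.*

*Proof.* Let $\mathcal C$ be a cyclic class of this component. Since the source is aperiodic, every source letter occurs in $\mathcal C$.

We construct maps $g_0,\dots,g_{P-1}$ from the states of the component to their core actions, with the following property. For each pair of distinct states of $\mathcal C$ with a common source letter, some admissible string makes their two paths meet or use different kernels.

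Treat the pairs in turn. Run the present pair through the maps already chosen, on any admissible string. If the paths have not met, their endpoints are not twins. Hence some two core paths from these endpoints meet or use different kernels. Until this first happens they occupy distinct states, so their actions can be extended to further maps $g_i$. At the end, append arbitrary maps to make $P$ a positive multiple of the period, and repeat the list periodically.

For $s\in\mathcal C$, let $q_s(w)$ be the tilted probability of a string $w$ under this rule, and let $z_s(w)$ be the final state. For each of the above pairs,
$$\sum_{|w|=P:\ z_s(w)\ne z_{s'}(w)}\sqrt{q_s(w)q_{s'}(w)}\le\theta$$
for some fixed $\theta\in(0,1)$. Indeed, either $q_s\ne q_{s'}$ and the Cauchy–Schwarz inequality is strict, or a string of positive probability is omitted. Paths that meet stay together. So for length $m$, a multiple of $P$, the corresponding sum is at most $\theta^{m/P}$.

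Use blocks of such a length $m\ge\ell$. After a block $w$, guess $z_{\hat s}(w)$, where $\hat s$ maximizes $q_s(w)$ among the states of $\mathcal C$ having the letter that preceded $w$. This predictor has memory size $2m$. Under $q_s$, the guess differs from $z_s(w)$ with probability at most $|\mathcal S|\theta^{m/P}$.

Whatever the true state at time $jm$, it agrees with the simulated state after $\ell-1$ steps. The conditional law of the block is therefore at most $\gamma^{-\ell}q_{\sigma_j}$, and
$$\tilde P\{\sigma_{j+1}\ne S_{(j+1)m}\mid X^{jm}\}\le C\theta^{m/P}.$$
A block has no slack if its guess is right, and slack at most $C$ otherwise. Successive conditioning in (3.3) gives $\Lambda_{2m}(\xi^*)\le\lambda(\xi^*)+C\theta^{m/P}$. Now apply Lemma 2 and the monotonicity of $G_k$. ∎

**Conclusion of the proof.** Cover $\Xi$ by finitely many neighborhoods from Lemma 3, centered at points $\xi_i$. On the rest of $[0,\bar\xi]$, we have $\xi d-\lambda(\xi)\le\mathcal J^*(d)-c$. Lemma 2 thus gives
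$$G_k\ge c\min_if_k(\xi_i).$$
This leads to the following criterion.

- If some maximizer admits a finite-memory predictor with no faults, then (3.3) gives (i).
- If at every maximizer every component contains twins, then Lemma 5 gives (iii).
- In all other cases, Lemmas 4 and 6 give (ii). ∎

### 3.2 Examples

Let
$$R_0=\max_{\xi\ge0}\Big[\frac{3\xi}4-\ln\frac{1+e^\xi}2\Big]=\frac34\ln3-\ln2\approx0.131.$$
The maximum is attained at $\xi=\ln3$.

**Theorem 2.** *Let $\ell=2$.*

*(a) Take the binary source with $\Pi(1|0)=1/3$ and $\Pi(0|1)=1/6$, with Hamming loss. There is $d_1>1/3$ such that (ii) holds for all $d\in(1/3,d_1)$.*

*(b) Let a source on $\{-1,0,1\}$ move from $0$ to $0$ or $1$, and from $\pm1$ to $0$ or $-1$, with equal probabilities. With predictions in $\{-1,1\}$ and squared loss, (iii) holds for all $d\in(3/2,2)$.*

*(c) For each $\epsilon>0$ there is an instance with 32 source letters and two predictions such that, for all $k$ and all $d<d^+=1+\epsilon$,*
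$$\mathcal J^k(d)=\max_{\xi\ge0}\Big[\xi(d-1)-\ln\frac{1+e^{\epsilon\xi}}2-\frac2{k+2}\ln\cosh\frac\xi2\Big].\tag{3.5}$$
*For fixed $k$ and $d=1+3\epsilon/4$, the ratio $\mathcal J^k(d)/\mathcal J^*(d)$ tends to zero with $\epsilon$.*

*Proof of (a).* In state $(x,a)$, consider the rule $b=1$ if $x=1$, and $b=1-a$ if $x=0$. Its graph is strongly connected. We show that it is the unique tight rule for small $\xi>0$.

Put $u=e^{-\xi}=1-\eta$. Write the Perron root of the rule's MGF matrix as $\mu e^\xi$, and its eigenvector as $(v_{xa})$ with $v_{11}=1$. Then
$$\mu v_{00}=\frac{2uv_{01}+1}3,\quad\mu v_{01}=\frac{2v_{00}+uv_{10}}3,\quad\mu v_{10}=\frac{uv_{01}+5}6,\quad\mu=\frac{v_{01}+5u}6.$$
All these quantities are analytic in $\eta$ and equal one at $\eta=0$. Put $v=v_{01}$, $D_0=v_{01}-v_{00}$ and $D_1=v_{10}-1$. At the states $(0,0)$ and $(0,1)$, the difference $u[Q(s,0)-Q(s,1)]$ equals, respectively,
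$$E_0=\frac{D_1-2uD_0}3,\qquad E_1=\frac{uD_1-2D_0}3.$$
Subtracting the eigenvector equations gives
$$\mu D_1=\frac{\eta(5-v)}6,\qquad\mu D_0=\frac{\eta(2v-1)}3+E_1,\qquad\mu(v-1)=\frac{v-u}2+E_1.$$
Up to $O(\eta^2)$, these yield $D_1=2\eta/3$, $D_0=\eta/3$, $E_1=0$ and $v=1+\eta$. They also give
$$(3\mu+2)E_1=\frac\eta6\big[u(5-v)-4(2v-1)\big]=-\frac{13}6\eta^2+O(\eta^3).$$
Consequently,
$$E_1=-\frac{13}{30}\eta^2+O(\eta^3),\qquad E_0=E_1+\frac{\eta(D_1+2D_0)}3=\frac{\eta^2}{90}+O(\eta^3).$$
At both states with $x=1$, the difference is $\eta/2+O(\eta^2)$. All four signs select the stated rule on some interval $0<\xi\le\xi_0$. On this interval, $\lambda$ is the logarithm of the rule's Perron root.

That logarithm is analytic and convex on $\mathbb R$. Its slope at zero is the expected loss, $\frac13\cdot\frac12+\frac23\cdot\frac14=\frac13$. It is at least $\ln(5/6)$ everywhere, because of the loop at $(1,1)$. So it is not affine, and hence it is strictly convex. Thus $d_1=\lambda(\xi_0)/\xi_0>1/3$. For $d\in(1/3,d_1)$, we have $\mathcal J^*(d)>0$ and $\Xi\subset(0,\xi_0)$.

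There are no twins, because all paths meet one step after reading a $1$. After the string $10^j$, a predictor with no faults must take action $1$ if $j$ is even and $0$ if $j$ is odd. Comparing $j=k$ with $j=k+1$ at the same instant rules out memory size $k$. The criterion gives (ii). ∎

*Proof of (b).* Let $\omega(0)=1$ and $\omega(\pm1)=-1$. The letter following $x$ is $y=\omega(x)(1-W)/2$, where $W=\omega(y)$ is a fair sign. Hence
$$(y-a)^2=\tfrac32-a\omega(x)+W\big(a\omega(x)-\tfrac12\big).$$
For $V(x,a)=e^{-\xi a\omega(x)}$, we get
$$Q(s,b)=e^{3\xi/2}V(s)\cosh\big(\xi[a\omega(x)-b-\tfrac12]\big).$$
So $\lambda(\xi)=3\xi/2+\ln\cosh(\xi/2)$ and $d^+=2$, and $\mathcal J^*(d)>0$ for $d>3/2$.

For $\xi>0$, the only tight action is $b=a\omega(x)$. Its graph is strongly connected and has a loop. Its kernel is proportional to $e^{-\xi W/2}$, whatever the value of $a$. Opposite predictions remain opposite, so $(x,1)$ and $(x,-1)$ are twins. The criterion gives (iii). ∎

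*Proof of (c).* Let $U_t,W_t\in\{-1,1\}$ and $Z_t\in\{0,1\}$ be independent and uniform. For predictions $a\in\{-1,1\}$, set
$$X_t=(U_{t-1},W_{t-1},U_t,W_t,Z_t),\qquad\rho(X_t,a)=1+\tfrac a2(U_{t-1}W_t-W_{t-1})+\epsilon Z_t.$$
With $V(X_t,a)=e^{-\xi aW_t/2}$,
$$Q(s,b)=e^\xi\,\frac{1+e^{\epsilon\xi}}2\,V(s)\cosh\frac{\xi(aU_t-b)}2.$$
Thus $\lambda(\xi)=\xi+\ln\frac{1+e^{\epsilon\xi}}2$. The slack is zero if $B_t=B_{t-1}U_t$, and is $\ln\cosh\xi$ otherwise. Under $\tilde P$, each $U_t$ is fair given $(X^{t-1},W_t,Z_t)$. After a tight action, the law of the next triple $(U,W,Z)$ does not depend on the state.

Let $\xi>0$. Zero slack at times $t,\dots,t+k+1$ forces
$$B_{t+k+1}=B_{t-1}U_t\cdots U_{t+k+1}.$$
With memory size $k$, the left side does not depend on $U_t$. Each continuation of the triples is therefore free of slack for at most one value of $U_t$. So these $k+2$ steps incur slack with probability at least $1/2$, given $(X^{t-1},W_t,Z_t)$. By (3.3),
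$$\Lambda_k(\xi)\ge\lambda(\xi)+\frac1{k+2}\ln\frac{1+\cosh\xi}2.$$

For equality, set $B_t=1$ at multiples of $k+2$, and $B_t=B_{t-1}U_t$ otherwise. This uses at most the last $k+1$ signs $U$, so it has memory size $k$. Its resets incur slack independently with probability $1/2$. Lemma 2 now gives (3.5).

At $d=1+3\epsilon/4$, we have $\mathcal J^*(d)=R_0$, whereas
$$\mathcal J^k(d)\le\sup_{\xi\ge0}\Big[\frac{\epsilon\xi}4-\frac2{k+2}\ln\cosh\frac\xi2\Big]\longrightarrow0\quad\text{as }\epsilon\to0.\qquad∎$$

### 3.3 Predictor Design

For a given memory size, one would like to know whether repeating one prediction function is optimal. At lag two, no algorithm can tell.

**Theorem 3.** *Fix $\ell=2$ and any $k\ge1$. The following problem is undecidable: given finite alphabets, a rational irreducible aperiodic $\Pi$, a nonnegative integer loss $\rho$, and a rational $d<d^+$, determine whether a time-invariant predictor with memory size $k$ attains $\mathcal J^k(d)$.*

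We use the undecidability of emptiness for probabilistic automata, due to Nasu and Honda and to Condon and Lipton, in the form of [11, Th. 1]. Given rational stochastic matrices $M_1,M_2$ and distinct standard unit vectors $\alpha,f$, it is undecidable whether $\alpha^{\mathsf T}M_wf>1/2$ for some word $w$ over $\{1,2\}$. Here $M_w$ is the corresponding matrix product. With $\beta=\frac12\mathbf 1-f$, the question is whether
$$\alpha^{\mathsf T}M_w\beta<0\quad\text{for some }w.\tag{3.6}$$

*Proof.* We first encode (3.6) in the MGF of predictors that ignore the data. We then add a loss term that makes using the data unprofitable.

*Encoding the matrices.* Let $I=\{1,2,\langle,\rangle,\square\}$, and let $D$ be a power of two larger than the dimension of the $M_i$. Index coordinates by $0,\dots,D-1$. Place $M_1,M_2,\alpha,\beta$ in the nonzero coordinates, padding with zeros. Set
$$A_1=M_1,\quad A_2=M_2,\quad A_\langle=e_0\alpha^{\mathsf T},\quad A_\rangle=\beta e_0^{\mathsf T},\quad A_\square=0.$$
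Let $H$ be a $D\times D$ Hadamard matrix whose column $0$ is all ones. Choose a rational $\epsilon>0$ so that all entries of the matrices $\Theta_i=\epsilon HA_iH^{\mathsf T}$ lie in $[-\frac12,\frac12]$. Let $D'$ be a common denominator of the numbers $(1+\Theta_i(u,v))/2$.

Let $Y_t=(U_t,Z_t,W_t)$ be i.i.d. and uniform on $\{0,\dots,D-1\}\times\{1,\dots,D'\}\times\{-1,1\}$. The source is $X_t=(Y_{t-1},Y_t)$. Put
$$\rho_i(X_t)=\mathbb 1\big\{Z_t\le D'(1+\Theta_i(U_{t-1},U_t))/2\big\}.$$
Write $h=(1+e^\xi)/2$ and $z=\epsilon\tanh(\xi/2)$. Averaging $e^{\xi\rho_i(X_t)}$ over $Z_t$ gives the $(U_{t-1},U_t)$ entry of $hH(e_0e_0^{\mathsf T}+zA_i)H^{\mathsf T}$. Since $H^{\mathsf T}H/D$ is the identity, every deterministic sequence $i_1,\dots,i_n$ satisfies
$$E\exp\Big\{\xi\sum_{t=1}^n\rho_{i_t}(X_t)\Big\}=h^ne_0^{\mathsf T}\prod_{t=1}^n(e_0e_0^{\mathsf T}+zA_{i_t})\,e_0=h^n\prod_{\langle w\rangle}\big(1+z^{|w|+2}\alpha^{\mathsf T}M_w\beta\big).\tag{3.7}$$
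The last product runs over the occurrences of substrings $\langle w\rangle$ with $w\in\{1,2\}^*$. These occurrences are disjoint, and they are the only ways to leave coordinate $0$ and return to it. Each factor is positive, as (3.7) applied to $\langle w\rangle$ alone shows.

*The loss.* Let $\hat{\mathcal X}=I^{k+2}$, and number the strings of length $k+1$ by $1,\dots,5^{k+1}$. For a prediction $\hat x$, let $i(\hat x)$ be its first symbol. Let $\mathrm{pre}(\hat x)$ and $\mathrm{suf}(\hat x)$ be the numbers of its prefix and suffix of length $k+1$. Choose an integer $\Gamma$ with
$$(\Gamma/16-1)\,p\ge6(k+1),\qquad\text{where }p=(4DD')^{-(k+2)}3^{-6(k+3)}.$$
Set $c_0=2\Gamma5^{k+1}$, $d=c_0+3/4$, and
$$\rho(X_t,\hat x)=c_0+\rho_{i(\hat x)}(X_t)+\Gamma\big[W_t\,\mathrm{suf}(\hat x)-W_{t-1}\,\mathrm{pre}(\hat x)\big].$$
Writing $i_t=i(\hat X_t)$ and $\delta_t=\mathrm{suf}(\hat X_t)-\mathrm{pre}(\hat X_{t+1})$, we have
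$$L_n=nc_0+\sum_{t=1}^n\rho_{i_t}(X_t)+\Gamma\sum_{t=1}^nW_t\delta_t+O(1).$$

Because the lag is two, $i_t$ and $\delta_t$ are determined by $Y^{t-1}$. Given that past, $\rho_{i_t}(X_t)$ is independent of $W_t$ and equals one with probability at least $1/4$. Hence
$$\lambda(\xi)\ge\xi c_0+\max\{0,\xi-\ln4\}.$$
It follows that $d<d^+$, and that $\xi d-\lambda(\xi)<R_0$ for $\xi\notin[1/8,6]$.

*Using the data does not help.* Fix $\xi\in[1/8,6]$ and a predictor with memory size $k$. Then $\delta_t$ is a function of $Y_{t-k-2}^{t-1}$. Call $t$ *bad* if this function is not identically zero, and let $N$ be the number of bad instants in $[1,n]$.

Suppose $t>k+1$ and none of $t-k-1,\dots,t-1$ is bad. Then $i_t$ equals the last symbol of $\hat X_{t-k-1}$. The predictions $\hat X_t$ and $\hat X_{t-k-1}$ depend on disjoint sets of the $Y$'s, so $i_t$ is constant. Put $i'_t=i_t$ at these instants and $i'_t=\square$ at all others. The sequence $i'$ is deterministic, and $L'=\sum_{t=1}^n\rho_{i'_t}(X_t)$ satisfies
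$$\sum_{t=1}^n\rho_{i_t}(X_t)\ge L'-(k+1)(N+1).\tag{3.8}$$

Let $P'$ be the law tilted by $e^{\xi L'}$. Under $P'$, the $W_t$ remain independent fair signs, independent of $(U,Z)$. Any $k+2$ consecutive pairs $(U_t,Z_t)$ enter at most $k+3$ terms of $L'$. So each of their values has probability at least $(DD')^{-(k+2)}e^{-6(k+3)}$.

Define $P''$ by keeping this law of $(U,Z)$ and of $W^0$, and drawing $W_1,\dots,W_n$ in order. If $\delta_t\ne0$, let $W_t=\operatorname{sign}\delta_t$ with probability $3/4$; otherwise let $W_t$ be fair. Each bad instant has $P''\{\delta_t\ne0\}\ge p$. Each step with $\delta_t\ne0$ contributes at least $1/2$ to the mean of $\sum_tW_t\delta_t$, and less than one to the relative entropy of $P''$ with respect to $P'$. Jensen's inequality gives
$$\ln E'\exp\Big\{\xi\Gamma\sum_tW_t\delta_t\Big\}\ge(\xi\Gamma/2-1)pN\ge6(k+1)N.$$
Together with (3.8), this yields
$$\ln Ee^{\xi L_n}\ge n\xi c_0+\ln Ee^{\xi L'}-O(1).\tag{3.9}$$

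*Conclusion.* For a time-invariant predictor, either all instants are bad or none is. In both cases $i'$ consists of blanks $\square$ followed by one repeated symbol, so it contains no $\langle w\rangle$. By (3.7), (3.9) and Lemma 2, the exponent of this predictor is at most $R_0$. The constant prediction $\square^{k+2}$ attains $R_0$.

If (3.6) fails, every factor in (3.7) is at least one. Then (3.9) and Lemma 2 give $\mathcal J^k(d)=R_0$.

If (3.6) holds for $w$, let $(i_t)$ repeat $\langle w\rangle$, and predict $\hat X_t=(i_t,\dots,i_{t+k+1})$. Every $\delta_t$ vanishes, and (3.7) at $\xi=\ln3$ gives $\mathcal J^k(d)>R_0$.

Thus a time-invariant predictor is optimal exactly when (3.6) fails. ∎

*Remark 1.* Whenever time variation helps in these instances, a periodic predictor already helps, but its period has no computable bound in terms of the instance. Indeed, by (3.7) and (3.9), a predictor with period $P$ that beats $R_0$ yields a word of length less than $P$ satisfying (3.6). A computable bound on $P$ would make (3.6) decidable.

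*Remark 2.* For $d<d^+$, a tight rule at any $\xi^*\in\Xi$ has exponent at least $\mathcal J^*(d)$, by (3.3) and the Chernoff bound. It stores only the latest observation and the $\ell-1$ pending predictions. In cases (ii) and (iii), remembering these few predictions is therefore strictly better than remembering any fixed number of source symbols.
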